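\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\PE}{\mathbb E}
\newcommand{\V}{\mathcal V}
\newcommand{\B}{\mathcal B}
\newcommand{\Proj}{\mathsf P}
\newcommand{\Gs}{\mathsf G}
\newcommand{\Ms}{\mathsf M}
\newcommand{\ee}{\mathbf e}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{H\hspace{-3pt}}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Symmetric posteriors on a known Gaussian graph]{Symmetric posteriors on a known Gaussian graph of bounded degree can need almost $\sqrt p$ observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

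\begin{abstract}
The quasi-posterior distribution of Atchad\'e (2015) drops the symmetry of the precision matrix in order to factorize over the $p$ nodes. For well-conditioned models of bounded degree, it contracts in every column once the sample size $n$ is large compared with $\log p$. We show that restoring symmetry can destroy this property, even when the true graph is given and all its edges are strong. We treat the same quasi-likelihood restricted to symmetric matrices with known diagonal, and also the exact likelihood. The log-prior is assumed to have derivatives bounded by a given constant near the truth, which allows flat priors and $G$-Wishart priors with fixed hyperparameters. For every $\eta>0$ we construct models, of degree and condition number depending only on $\eta$ and that constant, whose largest entrywise error is at least of order $\min(1,p^{1/2-\eta}/n)$ for $n\le p^{1-2\eta}$. The same holds for the maximum likelihood and maximum pseudo-likelihood estimators. Conversely, if the prior is also log-concave and $n\gg\sqrt p$, the rate $\sqrt{\log(p)/n}+\sqrt p/n$ holds for all well-conditioned models of bounded degree. For such priors the worst-case sample size exponent is therefore $1/2$ for consistency. We show that it is $1$ for the coverage of entrywise credible intervals from the exact posterior.
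\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

We study the estimation of a sparse $p\times p$ precision matrix $\vartheta$ from $n$ Gaussian observations, when every column is required to be accurate. Atchad\'e \cite{atchade} describes three nested parameter spaces for this problem. The likelihood is defined on positive definite matrices. Besag's pseudo-likelihood \cite{besag} is defined on symmetric matrices. The neighborhood regressions of \cite{mb} need no symmetry at all. He adopts the third space because the resulting quasi-posterior is a product over nodes and can be sampled in parallel. For well-conditioned models of bounded degree, his contraction rate in the largest column norm is $\sqrt{\log(p)/n}$ (\cite[Theorem 7]{atchade}). He lists the loss of symmetry and of positive definiteness as a limitation of the method (\cite[Remark 3]{atchade}).

One might expect that, given enough computing power, either of the two smaller spaces would give at least the same guarantee. The constraints are true, and symmetry halves the number of parameters, which is one of the motivations for the joint regression methods of \cite{peng,khare}. For the exact posterior the expectation is correct on decomposable graphs, where $G$-Wishart posteriors attain the rate $\sqrt{\log(p)/n}$ at bounded degree \cite{bg14,xiang}.

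For general graphs the available theory is much weaker. The bounds in \cite{zhou,bg15,behdin} are in the Frobenius norm, and are informative only when $n$ exceeds the total number of parameters. The analysis of the symmetric quasi-posterior in \cite{jalali} assumes that the total number of edges is $o(\sqrt{n/\log p})$. The entrywise bounds of \cite{ravikumar} involve the $\ell_\infty$ operator norm of the inverse Fisher information. These results do not say whether a polynomial dependence on $p$ is real once the graph is known.

We show that it is, and we determine the exponent. The table gives the worst-case sample size on a known graph, over models whose degree and condition number are bounded by arbitrary constants, under a flat prior.
\begin{center}\small
\begin{tabular}{lcc}
\hline
 & consistency in all columns & coverage of entrywise intervals\\
\hline
product form & $n\gg\log p$ suffices & exact once $n$ exceeds the degree\\
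symmetric quasi-likelihood & $p^{1/2-o(1)}$ & at least $p^{1-o(1)}$\\
exact likelihood & $p^{1/2-o(1)}$ & $p^{1-o(1)}$\\
\hline
\end{tabular}
\end{center}
Here $o(1)$ tends to zero as those constants grow, and the diagonal is known in the first two rows. The last two rows also hold for other log-concave priors with bounded log-derivatives, including $G$-Wishart priors with fixed hyperparameters. In particular, decomposability cannot be dropped from \cite{xiang}. The consistency results extend to point estimators. Thus Dempster's covariance selection estimator \cite{dempster}, computed on the true graph, can be entrywise inconsistent for $n\le p^{1/2-\eta}$, and it is always entrywise consistent for $n\gg\sqrt p$. To our knowledge both statements are new.

The failure involves no penalty, no model selection and no weak edge. Its source is the ordinary bias of order $1/n$, which the constraints carry from many distant parameters to a single entry. That such biases can accumulate is the theme of \cite{neyman}, and of \cite{portnoy} for exponential families of growing dimension. It is also classical that an operator on a tree can have a larger spectrum on $\ell_1$ than on $\ell_2$ \cite{kesten}. Our contribution is a Gaussian graphical model of bounded degree in which the two effects combine, with a second-order expansion that remains valid when $p\gg n$ and the error is of constant order.

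Section \ref{sec:setup} defines the posterior distributions, and Section \ref{sec:results} states the results. The example is built in Section \ref{sec:example}. Section \ref{sec:conclusion} discusses the scope of the results, and Section \ref{sec:proofs} contains the proofs.

\section{Bayesian and quasi-Bayesian inference on a known graph}\label{sec:setup}

For matrices we write $\ip{A}{A_1}=\tr(A'A_1)$, $|A|_r$ for the entrywise $\ell_r$ norm, and $\|A\|$ for the spectral norm. Let $\mathcal C_p(d,\kappa)$ be the set of symmetric $p\times p$ matrices with unit diagonal, eigenvalues in $[1/\kappa,\kappa]$, and at most $d$ non-zero off-diagonal entries in each row.

\begin{assumption}\label{H1}
The rows of $X\in\R^{n\times p}$, $p\ge2$, are i.i.d.\ $\mathbf N(0,\Sigma)$, where $\vartheta=\Sigma^{-1}\in\mathcal C_p(d,\kappa)$. The graph $G$ of the non-zero off-diagonal entries of $\vartheta$ is known.
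\end{assumption}

A symmetric matrix $A$ supported on $G$ and the diagonal satisfies $|A|_\infty\le\|A\|\le(d+1)|A|_\infty$. The largest column norm used in \cite{atchade} lies between $|A|_\infty$ and $\|A\|$. We state our results for $|\cdot|_\infty$, and they hold equally for the other two norms.

Put $S=X'X/n$. We consider two loss functions $\ell$, each with a linear space $\V$ of admissible directions.
\begin{description}
\item[(QL)] $\V$ consists of the symmetric matrices supported on $G$ with zero diagonal, and
\[\ell(\omega)=\tfrac12\tr(\omega S\omega),\qquad \omega\in I+\V.\]
Then $e^{-n\ell}$ is the quasi-likelihood of \cite{atchade}, with the ideal variances $\sigma_j^2=1/\vartheta_{jj}=1$, evaluated at the symmetric coefficient matrix $I-\omega$.
\item[(FL)] $\V$ consists of the symmetric matrices supported on $G$ and the diagonal, and
\[\ell(\omega)=\tfrac12\tr(S\omega)-\tfrac12\log\det\omega,\qquad \omega\in\V\text{ positive definite}.\]
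Then $e^{-n\ell}$ is the full likelihood. The diagonal is estimated in this case.
\end{description}
Let $\hat\omega$ be the minimizer of $\ell$. It exists and is unique almost surely if $n>d$. This is immediate for (QL), and for (FL) see \cite{gross}. A prior density $\pi$, possibly improper, gives the posterior
\[\Pi(\mathrm d\omega\mid X)\propto e^{-n\ell(\omega)}\pi(\omega)\,\mathrm d\omega .\]
Let $\mathcal K$ be the convex set of parameter values $\omega$ with eigenvalues in $[1/(2\kappa),2\kappa]$.

\begin{assumption}\label{H2}
The posterior is almost surely proper, $\pi$ is positive on $\mathcal K$, and
\[|\log\pi(\omega_1)-\log\pi(\omega_2)|\le B\,|\omega_1-\omega_2|_1,\qquad\omega_1,\omega_2\in\mathcal K.\]
\end{assumption}

The flat prior has $B=0$. The $G$-Wishart density $\det(\omega)^{(\nu-2)/2}e^{-\tr(\Upsilon\omega)/2}$ with $\nu>2$ (see \cite{atay}) is log-concave, and has $B=(\nu-2)\kappa+|\Upsilon|_\infty/2$. Independent Gaussian, Laplace, elastic net or Student entries with fixed hyperparameters also satisfy H\ref{H2}. In all these examples $B$ does not depend on $n$, $p$ or the graph.

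\begin{remark}[the product form]\label{rem:product}
Drop the symmetry in (QL) and use a flat prior. Let $\partial$ be the set of neighbors of node $j$. The quasi-posterior of the $j$-th vector of regression coefficients is then $\mathbf N(S_{\partial\partial}^{-1}S_{\partial j},(nS_{\partial\partial})^{-1})$. Given the columns $X_\partial$, the error of its mean has law $\mathbf N(0,(nS_{\partial\partial})^{-1})$. Hence entrywise credible intervals have exact coverage for $n>d$. A union bound gives the contraction rate $\sqrt{\log(p)/n}$ as soon as $n/\log p\to\infty$.
\end{remark}

\section{Posterior contraction and its limits}\label{sec:results}

Our main result is a lower bound. It applies to each of (QL) and (FL), with different matrices $\vartheta$.

\begin{theorem}\label{thm:lower}
For every $\eta\in(0,1/2)$ there is $\kappa<\infty$ such that, for every $B\ge0$, there are $d<\infty$ and $\beta>0$ with the following property. For every $\gamma>0$ there are $c>0$ and $n_0$ such that, whenever $n_0\le n\le p^{1-2\eta}$, some $\vartheta\in\mathcal C_p(d,\kappa)$, all of whose non-zero entries are at least $\beta$ in absolute value, satisfies under H\ref{H1}
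\[\PP\big(|\hat\omega-\vartheta|_\infty\le\epsilon\big)\le\gamma\quad\text{and}\quad\PE\big[\Pi\big(|\omega-\vartheta|_\infty\le\epsilon\mid X\big)\big]\le\gamma\]
for every prior satisfying H\ref{H2}, where
\[\epsilon=c\min\Big(1,\frac{p^{1/2-\eta}}{n}\Big).\]
\end{theorem}
\begin{proof}
See Section \ref{sec:prooflower}.
\end{proof}

\begin{remark}
Both posteriors and both estimators are thus inconsistent for $n\le p^{1/2-\eta}$. The range $n\le p^{1-2\eta}$ is the one in which $p^{1/2-\eta}/n$ is at least the parametric rate $n^{-1/2}$. The theorem also bears on priors over graphs. If the prior conditional on the true graph satisfies H\ref{H2}, the event that the graph is correct and the error is at most $\epsilon$ has expected posterior probability at most $\gamma$.
\end{remark}

The next result shows that the exponent $1/2$ cannot be raised.

\begin{theorem}\label{thm:upper}
Fix $d,\kappa,B$. In case (QL) or (FL), consider any sequence of models and log-concave priors satisfying H\ref{H1} and H\ref{H2}, with $n/\sqrt p\to\infty$. Set
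\[\epsilon_n=\sqrt{\frac{\log p}{n}}+\frac{\sqrt p}{n}.\]
Then $|\hat\omega-\vartheta|_\infty=O_P(\epsilon_n)$, and $\PE[\Pi(|\omega-\vartheta|_\infty>M_n\epsilon_n\mid X)]\to0$ for every $M_n\to\infty$.
\end{theorem}
\begin{proof}
See Section \ref{sec:proofupper}.
\end{proof}

Between $\sqrt p$ and $p$ the posterior is consistent, but it can be centered in the wrong place. Below, a credible interval is the equal-tailed posterior interval of a fixed level in $(0,1)$ for one entry of $\omega$.

\begin{corollary}\label{cor:coverage}
Assume H\ref{H1} and H\ref{H2}, with log-concave priors.
\begin{enumerate}
\item[(a)] Let $\eta,\kappa,B,d,\beta$ be as in Theorem \ref{thm:lower}. Suppose that $n/\sqrt p\to\infty$ and $n\le p^{1-2\eta}$. In each of (QL) and (FL) there are $\vartheta\in\mathcal C_p(d,\kappa)$, with non-zero entries at least $\beta$ in absolute value, and an entry whose credible interval has coverage tending to zero.
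\item[(b)] In case (FL), for any fixed $d,\kappa,B$ and $n/p\to\infty$, the credible interval for any non-zero entry of $\vartheta$ has asymptotically nominal coverage.
\end{enumerate}
\end{corollary}
\begin{proof}
See Section \ref{sec:prooflower}.
\end{proof}

\section{The example}\label{sec:example}

Fix integers $b\ge9^{10}$, $m\ge1$ and $D\ge2$, and a number $0\le\zeta\le1/(2\sqrt m)$. Take a rooted tree in which the root has one child and every other non-leaf vertex has $b$ children. Its edges have levels $0,\dots,D$, with $b^k$ edges of level $k$. Let $e_0$ be the edge of level $0$.

Every tree edge $e$ carries two \emph{twin} variables $e^+$ and $e^-$. Every edge of level $D$ also carries $m$ \emph{auxiliary} variables. A variable has the level of its tree edge, and a matrix position $(i,j)$ has the level of $i$. The number $p_D$ of variables lies between $b^D$ and $(m+3)b^D$. With $\ee_i$ denoting the coordinate vectors, put
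\[y_{e\downarrow}=\frac{\ee_{e^+}+\ee_{e^-}}{\sqrt2},\qquad y_{e\uparrow}=\frac{\ee_{e^+}-\ee_{e^-}}{\sqrt2}.\]
Assign $y_{e\uparrow}$ to the endpoint of $e$ nearer the root, and $y_{e\downarrow}$ to the other endpoint. If $u$ is an auxiliary variable of $e$, assign $\ee_u$ to the leaf of $e$. This splits an orthonormal basis of $\R^{p_D}$ into \emph{blocks}, one for each tree vertex.

Define a positive definite matrix $K$, indexed by $0,\dots,b$, as follows.
\begin{description}
\item[(QL)] $K=\tau I+ww'$, where $\tau=2/\sqrt b$ and $w=(\sqrt{2-3\tau},\sqrt\tau,\dots,\sqrt\tau)'$. Thus $K_{00}=2-2\tau$ and $K_{11}=2\tau$. The eigenvalues are $\tau$ and $\Lambda=2-2\tau+b\tau$.
\item[(FL)] $K$ has unit diagonal, $K_{0i}=\rho$ and $K_{ij}=\rho^2$ for distinct $i,j\ge1$, where $\rho^2=1/(2\sqrt b)$. It is the covariance matrix of $z_0$ and the $\rho z_0+\sqrt{1-\rho^2}z_i$, for independent standard normal $z_i$. Hence $(K^{-1})_{11}=1/(1-\rho^2)$.
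\end{description}
The precision matrix $\vartheta$ is block diagonal in the new basis. At the root, at an inner vertex and at a leaf, its blocks are respectively
\[K_{11},\qquad K,\qquad\begin{pmatrix}K_{00}&\zeta\mathbf 1'\\ \zeta\mathbf 1&I_m\end{pmatrix}.\]
In the last two, the vector $y_{e\downarrow}$ comes first.

In the original coordinates the diagonal of $\vartheta$ equals $1$, since $K_{00}+K_{11}=2$. For $\zeta>0$ the non-zero off-diagonal entries are the following.
\begin{itemize}
\item If two tree edges $e\ne f$ share an endpoint, the four entries between $e^\pm$ and $f^\pm$ have the form $\pm K_{ij}/2$.
\item Each auxiliary variable is joined to the two twins of its edge, with entry $\zeta/\sqrt2$.
\item In case (QL), twins are joined, with entry $(K_{00}-K_{11})/2=1-2\tau$. In case (FL) they are not joined.
\end{itemize}
Hence $\vartheta\in\mathcal C_{p_D}(d,\kappa)$ with $d=4b+m+1$ and $\kappa$ depending only on $b$. Its non-zero entries are bounded away from zero independently of $D$. In case (QL) the graph is even decomposable. For $p>p_D$ we add independent standard normal variables. The value $\zeta=0$ is used only in one computation, where we keep the graph $G$ and the space $\V$ of $\zeta>0$.

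Informally, the example works as follows. The model ties together the two blocks at the ends of each tree edge, through the known diagonal in (QL) and through the missing edge between twins in (FL). Fitting the auxiliary variables produces a bias of order $m/n$ at every leaf, always with the same sign. The ties pass the biases of $b$ children to their parent with a gain of order $\sqrt b$. After $D$ levels the gain is almost $\sqrt{p_D}$. Centered noise is not amplified, because the Hessian is well conditioned in $\ell_2$.

\section{Some concluding remarks}\label{sec:conclusion}

The relaxation in \cite{atchade} was introduced for computational reasons. Our results show that it also has a statistical role, since it keeps the bias of one regression from reaching the others. Averaging a product-form draw with its transpose gives a symmetric matrix without increasing the entrywise error. Imposing symmetry inside the posterior can raise the required sample size from $\log p$ to almost $\sqrt p$.

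The results have limits. They are worst-case statements, and the constants are very large. We have not determined the exponent for a given pair $(d,\kappa)$. The degree in Theorem \ref{thm:lower} is chosen after $B$, so the theorem does not cover priors whose log-derivatives grow with $n$ or with the degree. This excludes the Laplace parameter of order $\sqrt{n\log p}$ in \cite{atchade}, and it leaves open whether bias-reducing priors in the spirit of \cite{firth} lower the threshold. Finally, (QL) keeps the diagonal fixed, as in \cite{atchade}. We prove nothing about the pseudo-likelihood with a jointly estimated diagonal.

\section{Proofs}\label{sec:proofs}

\subsection{Preliminaries}

This subsection uses only that $\vartheta$ is supported on $G$ and the diagonal. Let $\Proj$ be the orthogonal projection of $\R^{p\times p}$ onto $\V$. Let $E$ equal $S-\Sigma$ at pairs of nodes within distance two in $G$, including the diagonal, and zero elsewhere. For $\omega=\vartheta+\Delta$, the gradient of $\ell$ along $\V$ is
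\begin{equation}\label{eq:grad}
\nabla\ell(\omega)=g+\Gamma\Delta-N(\Delta),
\end{equation}
where
\[\begin{array}{llll}
\text{(QL)}&g=\Proj(E\vartheta),&\Gamma\Delta=\Proj(\Sigma\Delta),&N(\Delta)=-\Proj(E\Delta),\\[3pt]
\text{(FL)}&g=\frac12\Proj(E),&\Gamma\Delta=\frac12\Proj(\Sigma\Delta\Sigma),&N(\Delta)=\frac12\Proj(\Sigma\Delta\omega^{-1}\Delta\Sigma).
\end{array}\]
The second line uses $\omega^{-1}=\Sigma-\Sigma\Delta\Sigma+\Sigma\Delta\omega^{-1}\Delta\Sigma$. The quadratic part of $N$ is $N_2=\Proj\tilde N$, where $\tilde N(\Delta)=-E\Delta$ in (QL) and $\tilde N(\Delta)=\frac12\Sigma\Delta\Sigma\Delta\Sigma$ in (FL).

The operator $\Gamma$ is self-adjoint on $\V$, with spectrum in $[1/(2\kappa^2),\kappa^2]$. If $\|E\|\le1/(2\kappa)$, then
\begin{equation}\label{eq:hess}
(8\kappa^2)^{-1}\preceq\nabla^2\ell(\omega)\preceq2\kappa^2,\qquad\omega\in\mathcal K.
\end{equation}
Call a position $a=(i,j)$ \emph{free} if matrices in $\V$ may be non-zero there, and put $H_a=\Gamma^{-1}\Proj(\ee_i\ee_j')$. Then $(\Gamma^{-1}V)_a=\ip{H_a}{V}$ for $V\in\V$, and $|H_a|_2\le2\kappa^2$. Define
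\[\bar L=-\Gamma^{-1}g,\qquad\xi\sim\mathbf N\big(0,(n\Gamma)^{-1}\big)\ \text{on }\V,\ \text{independent of }X.\]
Let $\Gs$ be the law of $\bar L+\xi$ given $X$, and let $\B(r)=\{\Delta\in\V:|\Delta|_\infty\le r\}$.

For deterministic $A$ and $x>0$, the Hanson--Wright inequality \cite{rv} gives
\begin{equation}\label{eq:tail}
\PP\big(\sqrt n\,|\ip AE|>x|A|_2\big)\le2\exp\big(-c\min(x^2,x\sqrt n)\big),
\end{equation}
with $c$ depending only on $\kappa$. In particular, the entries of $\sqrt nE$, $\sqrt n\bar L$ and $\sqrt n\xi$ have moments of each order bounded in terms of $\kappa$ alone.

A matrix with boundedly many non-zero entries in each row and column splits into boundedly many matrices with at most one. Its Schatten $4$-norm is therefore at most $C|\cdot|_4$. For two such matrices $V_1,V_2$ and any $A$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
|V_1AV_2|_2\le C\|A\|\,|V_1|_4|V_2|_4 .
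\end{equation}

\subsection{Proof of Theorem \ref{thm:upper}}\label{sec:proofupper}

We use two known facts about a log-concave probability measure $\mu$ on a Euclidean space. First, suppose that $\mu$ has an $\alpha$-strongly convex potential on a convex set. The logarithmic Sobolev and transport inequalities \cite{bl} together give, for any probability measure $\mu_1$ with Lipschitz log-density relative to $\mu$,
\begin{equation}\label{eq:w2}
W_2(\mu_1,\mu)^2\le\alpha^{-2}\int\Big|\nabla\log\frac{\mathrm d\mu_1}{\mathrm d\mu}\Big|_2^2\,\mathrm d\mu_1 ,
\end{equation}
where $W_2$ is the quadratic Wasserstein distance. Second, for every log-concave $\mu$, every convex set $\mathcal A$ symmetric about the origin and every $x\ge1$, one has (\cite{guedon}, extending \cite{ls})
\begin{equation}\label{eq:dilate}
1-\mu(x\mathcal A)\le(1-\mu(\mathcal A))^{(x+1)/2}.
\end{equation}

By \eqref{eq:tail},
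\[|E|_\infty+|\bar L|_\infty=O_P\big(\sqrt{\log(p)/n}\big)=o_P(1),\qquad|E|_4^4+|\bar L|_4^4=O_P(p/n^2).\]
Let $r_0=1/(2\kappa(d+1))$, so that $\vartheta+\B(r_0)\subseteq\mathcal K$. On $\B(r_0)$, \eqref{eq:holder} gives $|N(\Delta)|_2\le C(|\Delta|_4^2+|E|_4^2)$. Hence
\[|\nabla\ell(\vartheta+\bar L)|_2=|N(\bar L)|_2=O_P(\sqrt p/n)=o_P(1).\]
The function $\ell$ is convex. With probability tending to one it satisfies \eqref{eq:hess} on the Frobenius ball of radius $r_0/2$ around $\vartheta+\bar L$. Therefore $|\hat\omega-\vartheta-\bar L|_2=O_P(\sqrt p/n)$, which proves the claim for $\hat\omega$.

Let $\mu$ be the posterior law of $\Delta$ conditioned on $\B(r_0)$, and let $\mu_1$ be $\Gs$ conditioned on $\B(r_0)$. Note that $\Gs(\B(r_0))\to1$ in probability. By \eqref{eq:hess} and the log-concavity of $\pi$, we may apply \eqref{eq:w2} with $\alpha=n/(8\kappa^2)$. The gradient of $\log(\mathrm d\mu_1/\mathrm d\mu)$ is $-nN(\Delta)-\nabla\log\pi$, and $|\nabla\log\pi|_2\le B\sqrt{p(d+1)}$ almost everywhere on the box. Also $\int|\Delta|_4^4\,\mathrm d\Gs=O_P(p/n^2)$. Thus
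\begin{equation}\label{eq:w2bound}
W_2(\mu_1,\mu)=O_P(\sqrt p/n).
\end{equation}
Under $\mu_1$ we have $|\Delta|_\infty=O_P(\sqrt{\log(p)/n})$. It follows that $\mu(\B(M_n\epsilon_n))\to1$ in probability for every $M_n\to\infty$. In particular $\mu(\B(r_0/3))\to1$.

It remains to remove the conditioning. Let $z>0$ be the posterior probability of $\B(r_0/3)$. The posterior is log-concave, so by \eqref{eq:dilate} it gives $\B(r_0)$ probability at least $z(2-z)$. Hence $\mu(\B(r_0/3))\le1/(2-z)$, which forces $z\to1$ in probability. \qed

\subsection{The inverse Hessian of the example}

In this subsection and the next, $p=p_D$. Constants $c_0,C_0$ depend only on $b$. Constants $c,C$ may also depend on $m$, and later on $B$. None depends on $D$ or $n$, and their values may change from line to line. The entry that will be misestimated is
\[a_0=(e_0^+,e_0^-)\ \text{in case (QL)},\qquad a_0=(e_0^+,e_0^+)\ \text{in case (FL)}.\]

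\begin{lemma}\label{lem:influence}
There are numbers $A_0,\dots,A_D$, with $A_D=1$ and $A_k$ depending on $(k,D)$ only through $D-k$, such that
\begin{equation}\label{eq:A}
c_0(\sqrt b/9)^{k-j}\le A_j/A_k\le(\sqrt b/2)^{k-j},\qquad 0\le j\le k\le D,
\end{equation}
and such that for every free position $a$ of level $k$,
\[|H_a|_1\le CA_k,\qquad|(H_{a_0})_a|\le Cb^{-k}A_0/A_k.\]
\end{lemma}

\begin{proof}
\emph{Reduction to block diagonal matrices.} For a tree vertex $v$, let $J_v$ be $-1$ on the block of $v$ and $+1$ on all other blocks. In the original coordinates $J_v$ is a signed permutation, and the permutation only exchanges twins. Exchanging twins is an automorphism of $G$, and $J_v$ commutes with $\Sigma$. So conjugation by $J_v$ preserves $\V$ and commutes with $\Proj$ and $\Gamma$.

On matrices living on the two off-diagonal blocks of a pair $v_1\ne v_2$, conjugation by $J_v$ is $-1$ if $v\in\{v_1,v_2\}$ and $+1$ otherwise. Hence $\V$ is an orthogonal sum of $\Gamma$-invariant subspaces, namely one for each pair and the space $\V_0$ of block diagonal elements of $\V$. A matrix in the subspace of a pair has at most $C$ non-zero entries. The matrix $\Proj(\ee_i\ee_j')$ has components in at most four such subspaces, and these contribute at most $C$ to $|H_a|_1$.

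Let $\mathcal S$ be the space of symmetric block diagonal matrices that vanish at all non-free positions with two auxiliary indices. Put
\[\Theta_e=y_{e\downarrow}y_{e\downarrow}'+y_{e\uparrow}y_{e\uparrow}'\ \text{ in (QL)},\qquad\Theta_e=y_{e\downarrow}y_{e\downarrow}'-y_{e\uparrow}y_{e\uparrow}'\ \text{ in (FL)}.\]
Then $\Proj\Theta_e=0$ and $\V_0=\{V\in\mathcal S:\ip{\Theta_e}{V}=0\text{ for all }e\}$. Define $\tilde\Gamma$ on $\mathcal S$ as $\Gamma$ was defined on $\V$, with the projection onto $\mathcal S$ in place of $\Proj$. It acts block by block, and its spectrum lies in $[1/(2\kappa^2),\kappa^2]$. By Lagrange multipliers, for $F\in\mathcal S$,
\begin{equation}\label{eq:lagrange}
\Gamma^{-1}\Proj F=\tilde\Gamma^{-1}\Big(F+\sum_eh_e\Theta_e\Big),\qquad(\Ms h)_e=-\ip{\Theta_e}{\tilde\Gamma^{-1}F},
\end{equation}
where $\Ms_{ef}=\ip{\Theta_e}{\tilde\Gamma^{-1}\Theta_f}$. The $\Theta_e$ are orthogonal and have norm $\sqrt2$, so the spectrum of $\Ms$ lies in $[c_0,C_0]$.

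\emph{The matrix $\Ms$.} It is a sum of contributions from the tree vertices. The root adds a positive number at $(e_0,e_0)$. Each leaf adds the same number $\mu_D\in[c_0,C_0]$ to the diagonal entry of its edge. Each inner vertex adds the same positive definite matrix $\Ms^\circ$, indexed by its parent edge $0$ and its child edges $1,\dots,b$. On an inner block,
\[\tilde\Gamma^{-1}F=\frac{KFK+\Lambda\tau F}{\Lambda+\tau}\ \text{ in (QL)},\qquad\tilde\Gamma^{-1}F=2KFK\ \text{ in (FL)}.\]
To check the first formula, use an eigenbasis of $K$. There $\tilde\Gamma^{-1}$ multiplies each entry by the harmonic mean of the two eigenvalues, and these belong to $\{\Lambda,\tau\}$. Thus $\Ms^\circ_{ij}=(K_{ij}^2+\Lambda\tau\mathbf 1_{i=j})/(\Lambda+\tau)$ in (QL). In (FL), $\Ms^\circ_{ij}=\pm2K_{ij}^2$, with the minus sign when exactly one index is $0$. Set
\[\alpha_0=\Ms^\circ_{00},\qquad\alpha_1=\Ms^\circ_{11}+(b-1)\Ms^\circ_{12},\qquad\alpha=\sqrt b\,\Ms^\circ_{01}.\]
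Up to a common positive factor,
\[\begin{array}{llll}
\text{(QL)}&\alpha_0\le9,&8\le\alpha_1\le9,&2\le\alpha\le4,\\
\text{(FL)}&\alpha_0=1,&1\le\alpha_1\le5/4,&\alpha=-1/2.
\end{array}\]
In both cases $|\alpha|/\alpha_1\le1/2$ and $|\alpha|/(\alpha_0+\alpha_1)\ge1/9$. Positive definiteness gives $\alpha^2<\alpha_0\alpha_1$. For $k=D,\dots,1$ define
\[\mu_{k-1}=\alpha_0-\frac{\alpha^2}{\alpha_1+\mu_k},\qquad\phi_k=-\frac{\alpha}{\sqrt b\,(\alpha_1+\mu_k)},\qquad A_{k-1}=b|\phi_k|A_k .\]
Then $0<\mu_k\le\alpha_0$ for $k<D$, and \eqref{eq:A} follows. In particular $A_k\ge c_02^{D-k}$, and consecutive $A_k$ are comparable.

Suppose that $\Ms h$ vanishes at all strict descendants of an edge $e$ of level $k$. Then
\begin{equation}\label{eq:down}
h_f=\phi_{k+1}\cdots\phi_l\,h_e\quad\text{for every descendant $f$ of $e$ of level }l.
\end{equation}
Indeed, given $h_e$ the equations have a unique solution, since principal submatrices of $\Ms$ are invertible. For values $h_l$ depending only on the level they read
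\[\frac{\alpha}{\sqrt b}h_{l-1}+(\alpha_0+\alpha_1)h_l+\sqrt b\,\alpha h_{l+1}=0\quad(k<l<D),\qquad\frac{\alpha}{\sqrt b}h_{D-1}+(\alpha_1+\mu_D)h_D=0,\]
and \eqref{eq:down} solves them. Consequently the sum of $|h_f|$ over $e$ and its descendants is
\begin{equation}\label{eq:subtree}
|h_e|\sum_{l\ge k}A_k/A_l\le C_0A_k|h_e|.
\end{equation}

\emph{Columns of $\Ms^{-1}$.} Let $h$ be the column of $\Ms^{-1}$ at an edge $e$ of level $k$, and let $e_0,\dots,e_k=e$ be the path to $e$. Apply \eqref{eq:down} to the column at $e_j$ and use the symmetry of $\Ms^{-1}$. This gives $|h_{e_j}|\le C_0b^{j-k}A_j/A_k$. By \eqref{eq:A},
\[A_j|h_{e_j}|\le C_04^{j-k}A_k.\]
For $j\ge1$ the siblings of $e_j$ share a value $\tilde h$. By \eqref{eq:down} it satisfies
\[\big(\Ms^\circ_{11}+(b-2)\Ms^\circ_{12}+\mu_j\big)\tilde h+\Ms^\circ_{12}h_{e_j}+\Ms^\circ_{01}h_{e_{j-1}}=0,\]
so $|\tilde h|\le C_0(|h_{e_j}|+|h_{e_{j-1}}|)$. Every edge off the path lies in the subtree of $e$ or of one of these siblings. Summing \eqref{eq:subtree} over these subtrees, and adding the path, gives $|h|_1\le C_0A_k$.

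Now let $a=(i,j)$ have level $k$, and let $F$ be the block diagonal part of $\Proj(\ee_i\ee_j')$. The right side of the system in \eqref{eq:lagrange} is bounded, and is supported on at most $C$ edges of levels $k-1,k,k+1$. Therefore $|H_a|_1\le CA_k$.

\emph{The position $a_0$.} Here the block diagonal part is $\frac12\Theta_{e_0}\mp y_{e_0\uparrow}y_{e_0\uparrow}'$. Since $\Proj\Theta_{e_0}=0$, we may take $F=\mp y_{e_0\uparrow}y_{e_0\uparrow}'$, which lives on the root block. Then $h$ is a multiple of the column of $\Ms^{-1}$ at $e_0$, with $c_0\le|h_{e_0}|\le C_0$. By \eqref{eq:down}, $h$ has a common value $h_l$ on level $l$, and
\begin{equation}\label{eq:radial}
b^l|h_l|=|h_{e_0}|\,A_0/A_l .
\end{equation}
The only other possible component of $H_{a_0}$ lives on the pair formed by the root and its child, and has $\ell_1$ norm at most $C_0$. The last claim now follows from \eqref{eq:lagrange}.
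\end{proof}

\subsection{The second-order bias}

\begin{lemma}\label{lem:bias}
There are $c_1,C_1>0$ depending only on $b$, and for each $m$ there is $\zeta\in(0,1/(2\sqrt m)]$, such that the following holds. For every $D\ge2$ there is a sign $\varsigma$ such that $H=\varsigma H_{a_0}$ satisfies $|H|_1\le C_1A_0$ and
\[n\,\PE\ip{H}{N_2(\bar L+s\xi)}\ge(c_1m-C_1)A_0,\qquad s\in\{0,1\},\ n\ge1.\]
\end{lemma}

\begin{proof}
Write $L=\bar L+s\xi$, and let $L_i$ and $E_i$ denote columns. Let $h_l$ be as in \eqref{eq:radial}, and let $\varsigma$ be the sign of $h_D$. Call the blocks of the leaves and of their parents \emph{bottom} blocks. By \eqref{eq:lagrange}, $H=H^{\rm top}+|h_D|Z$, where $H^{\rm top}$ involves no bottom block and
\[Z=\tilde\Gamma^{-1}W,\qquad W=\sum_{e\text{ of level }D}\Theta_e+\phi_D^{-1}\sum_{e\text{ of level }D-1}y_{e\downarrow}y_{e\downarrow}'.\]
By \eqref{eq:radial}, $|H^{\rm top}|_1\le C_0A_0$ and $c_0A_0\le b^D|h_D|\le C_0A_0$.

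The matrices $H^{\rm top}$ and $\Sigma H^{\rm top}\Sigma$ are supported on variables of level less than $D$, and both have $\ell_1$ norm at most $C_0A_0$. The columns of $L$ at these variables have at most $4b+2$ non-zero entries. The moment bounds after \eqref{eq:tail} therefore give
\[n\,\PE|\ip{H^{\rm top}}{\tilde N(L)}|\le C_0A_0.\]
Since $H\in\V$, we have $\ip{H}{N_2(L)}=\ip{H}{\tilde N(L)}$. So it suffices to prove that for some $\zeta>0$, independent of $D$ and $n$,
\begin{equation}\label{eq:goal}
|Z|_1\le C_0b^D,\qquad n\,\PE\ip{Z}{\tilde N(L)}\ge(c_0m-C_0)b^D.
\end{equation}

\emph{The case $\zeta=0$.} The auxiliary variables are now standard normal and independent of everything else. The leaf blocks of $Z$ are multiples of $y_{e\downarrow}y_{e\downarrow}'$. Hence $Z$ vanishes on auxiliary rows and columns, and $|Z|_1\le C_0b^D$.

Let $u$ be an auxiliary variable of $e$, and let $y\in\{y_{e\downarrow},y_{e\uparrow}\}$. Put $\sigma_y=y'\Sigma y$ and $V_y=y\ee_u'+\ee_uy'\in\V$. The restriction of $\Sigma y$ to the coordinates $e^+,e^-,u$ is $\sigma_yy$. Hence $V_y$ is an eigenvector of $\Gamma$, with eigenvalue $(1+\sigma_y)/2$ in (QL) and $\sigma_y/2$ in (FL). Pairing $\Gamma\bar L=-g$ with $V_y$ gives
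\[y'\bar L_u=-\frac{y'(I+\vartheta)E_u}{1+\sigma_y}\ \text{ in (QL)},\qquad y'\bar L_u=-\frac{y'E_u}{\sigma_y}\ \text{ in (FL)}.\]
On the non-auxiliary coordinates within distance two of $u$, the vector $E_u$ has covariance $\Sigma/n$. No other coordinate of $E_u$ appears below.

In case (FL), $\frac12\Sigma Z\Sigma=W$, so
\[\ip{Z}{\tilde N(L)}=\sum_{i,j\text{ not auxiliary}}\Sigma_{ij}L_i'WL_j+\sum_{u\text{ auxiliary}}\big[(y_{e\downarrow}'L_u)^2-(y_{e\uparrow}'L_u)^2\big].\]
The first sum has mean at most $C_0b^D/n$ in absolute value. Both $y'\bar L_u$ and $y'\xi_u$ have variance $1/(n\sigma_y)$. Here $\sigma_y=1$ for $y_{e\downarrow}$ and $\sigma_y=1/(1-\rho^2)$ for $y_{e\uparrow}$. So each of the $mb^D$ terms of the second sum has mean $(1+s)\rho^2/n$.

In case (QL), $\ip{Z}{\tilde N(L)}=-\sum_iL_i'ZE_i$. The non-auxiliary $i$ again contribute at most $C_0b^D/n$ in mean, and $\xi$ contributes nothing to the mean. For an auxiliary $u$ we have $\bar L_u=\sum_y(y'\bar L_u)y$, so
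\[-n\,\PE[\bar L_u'ZE_u]=\sum_y\frac{y'\Sigma Zy+y'Zy}{1+\sigma_y}.\]
Since $\frac12(\Sigma Z+Z\Sigma)=W$, we have $y'\Sigma Zy=1$ for both $y$. For $y_{e\downarrow}$, we have $y'Zy=K_{00}$ and $\sigma_y=1/K_{00}$. For $y_{e\uparrow}$, the constraint $\ip{\Theta_e}{H}=0$ gives $y'Zy=-K_{00}$. As $K_{00}\ge1$, the sum equals
\[K_{00}+\frac{1-K_{00}}{1+\sigma_{y_{e\uparrow}}}\ge1 .\]
This proves \eqref{eq:goal} for $\zeta=0$.

\emph{Small $\zeta>0$.} Fix $m$. The matrices $\vartheta$, $\Sigma$ and $Z$ consist of copies of at most three blocks, which do not depend on $D$ and are smooth in $\zeta$. So these matrices, and also $\Gamma^{-1}$, are within $C\zeta$ of their values at $\zeta=0$ in operator norm. Likewise $|Z|_1$ changes by at most $C\zeta b^D$.

Now $\ip{Z}{\tilde N(L)}$ is a quadratic form in the centered vector $(E,\xi)$, whose dimension is at most $Cb^D$. Both the matrix of this form and $n$ times the covariance of the vector have operator norm at most $C$, and both change by at most $C\zeta$. For the covariance of $E$ this follows from
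\[n\operatorname{Cov}(\ip{V_1}{S},\ip{V_2}{S})=2\tr(V_1\Sigma V_2\Sigma),\qquad V_1,V_2\text{ symmetric}.\]
Hence $n\PE\ip{Z}{\tilde N(L)}$ changes by at most $C\zeta b^D$. Choosing $\zeta$ with $C\zeta\le1$ preserves \eqref{eq:goal}.
\end{proof}

\subsection{The error at the root}

Given $b$ and $B$, fix $m$ such that
\begin{equation}\label{eq:m}
c_1m-C_1-BC_1\ge2,
\end{equation}
and take $\zeta$ from Lemma \ref{lem:bias}. Below, $\omega$ is either $\hat\omega$ or a draw from the posterior, $\Delta=\omega-\vartheta$, and $\PP$ is the joint law of $(X,\omega)$.

\begin{proposition}\label{prop:root}
Consider any sequence of values $n$, $D$, $p\ge p_D$ and of priors satisfying H\ref{H2}, such that $t=A_0/n$ satisfies $t\to0$ and $\sqrt n\,t\to\infty$. Then, for every sequence $r_n\to0$,
\[\PP\big(|\Delta|_\infty\le r_n,\ \varsigma\Delta_{a_0}\le t\big)\to0 .\]
\end{proposition}

\begin{proof}
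We may assume $r_n\ge n^{-1/3}$. We may also assume $p=p_D$. The added variables carry no parameter in (QL). In (FL) they carry diagonal entries, which enter $\ell$ through a separate term. Conditioning on these entries, when they are within $r_n$ of $1$, gives a posterior on the first $p_D$ variables whose prior satisfies H\ref{H2}. Our bounds on posterior probabilities hold for fixed $X$, uniformly over such priors.

The hypotheses imply $n,D\to\infty$. Since $b\ge9^{10}$, \eqref{eq:A} gives $cp^{2/5}\le A_0\le\sqrt p$. Together with $A_0\le n$, this gives
\begin{equation}\label{eq:sizes}
p\le Cn^{5/2},\qquad t\le\sqrt p/n\le Cn^{1/4}t.
\end{equation}
Put $\delta=n^{-2/5}$. By \eqref{eq:tail}, with probability tending to one $|E|_\infty\le\delta$ and $|\bar L|_\infty\le\delta$. We consider only such $X$, and only large $n$.

\emph{Step 1: the gradient at a posterior draw.} For a free position $a$ and $0\le x\le n^{1/10}$, we claim that
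\begin{equation}\label{eq:shift}
\Pi\Big(|\Delta|_\infty\le r_n,\ |\ip{H_a}{\nabla\ell(\omega)}|>\frac{B|H_a|_1}{n}+\frac{x}{\sqrt n}\ \Big|\ X\Big)\le2e^{-cx^2}.
\end{equation}
Take the part of this set where the inner product is positive, and translate it by $-\lambda H_a$, with $\lambda=c'x/\sqrt n$. The segments traced by the translation stay in $\mathcal K$. By \eqref{eq:hess} and H\ref{H2}, the log posterior density increases by at least
\[n\lambda\ip{H_a}{\nabla\ell(\omega)}-Cn\lambda^2-B\lambda|H_a|_1\ge\lambda\sqrt n\,x-Cn\lambda^2\ge cx^2,\]
if $c'$ is small enough. The translated set has probability at most one, so the original set has probability at most $e^{-cx^2}$. The negative part is handled in the same way, and \eqref{eq:shift} follows.

Let $L^{(2)}\in\V$ be obtained by clipping each entry $a$ of $\Gamma^{-1}\nabla\ell(\omega)$ at $\pm B|H_a|_1/n$. Put
\[L^{(1)}=\bar L+\Gamma^{-1}\nabla\ell(\omega)-L^{(2)}.\]
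For $\omega=\hat\omega$ this means $L^{(1)}=\bar L$ and $L^{(2)}=0$. Let $\mathcal E$ be the event that $|\Delta|_\infty\le r_n$ and that $|E|_\infty$, $|\bar L|_\infty$ and $|L^{(1)}-\bar L|_\infty$ are at most $\delta$. By \eqref{eq:sizes}, \eqref{eq:shift} and a union bound, $\mathcal E$ differs from $\{|\Delta|_\infty\le r_n\}$ by an event of probability $o(1)$. By \eqref{eq:tail} and \eqref{eq:shift},
\begin{equation}\label{eq:moments}
\PE\big[\mathbf 1_{\mathcal E}|L^{(1)}_a|^8\big]\le Cn^{-4}.
\end{equation}
From now on, statements about quantities that depend on $\omega$ are made on $\mathcal E$.

\emph{Step 2: second-order expansion.} By \eqref{eq:grad}, $\Delta=L^{(1)}+L^{(2)}+\Gamma^{-1}N(\Delta)$. Write $\Delta=L^{(1)}+R$ and $R=Y+T$, where
\[Y=L^{(2)}+\Gamma^{-1}N_2(L^{(1)}),\qquad T=\Gamma^{-1}\big(N(\Delta)-N_2(L^{(1)})\big).\]
In the example, $\Sigma$ has boundedly many non-zero entries per row. So each entry of $N_2(L^{(1)})$ is a sum of boundedly many products of two entries of $L^{(1)}$ or $E$, with bounded coefficients. By Minkowski's inequality, \eqref{eq:moments} and Lemma \ref{lem:influence},
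\[\PE[\mathbf 1_{\mathcal E}Y_a^4]^{1/4}\le C|H_a|_1/n\le CA_k/n\qquad\text{for $a$ of level }k.\]
There are at most $Cb^k$ free positions of level $k$. By \eqref{eq:A},
\[\sum_kb^kA_k^2\le Cp,\qquad\sum_kb^kA_k^4\le CA_0^4\sum_k(9^4/b)^k\le CA_0^4.\]
Therefore
\[|L^{(1)}|_2=O_P(\sqrt{p/n}),\qquad|Y|_2=O_P(\sqrt p/n),\qquad|Y|_4=O_P(t).\]
The last bound is the essential one, because $\sqrt p/n$ may diverge.

Next we claim that
\begin{equation}\label{eq:T}
|T|_2\le C\big(\delta^2|L^{(1)}|_2+\delta|R|_2+|R|_4^2\big).
\end{equation}
In (QL) this holds because $N(\Delta)-N_2(L^{(1)})=-\Proj(ER)$. In (FL), write
\[\Delta\omega^{-1}\Delta-L^{(1)}\Sigma L^{(1)}=L^{(1)}(\omega^{-1}-\Sigma)L^{(1)}+L^{(1)}\omega^{-1}R+R\omega^{-1}L^{(1)}+R\omega^{-1}R,\]
and use $\|L^{(1)}\|\le C\delta$, $|\omega^{-1}-\Sigma|_2\le C|\Delta|_2$ and \eqref{eq:holder}.

Entrywise, $R_a^2\le Y_a^2+2|R_a||T_a|$. Hence $|R|_4^2\le|Y|_4^2+2|R|_\infty|T|_2$, and $|R|_\infty\le r_n+2\delta\to0$. The terms in $|T|_2$ on the right of \eqref{eq:T} can thus be absorbed on the left. With \eqref{eq:sizes} we obtain
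\[|T|_2\le C\big(\delta^2|L^{(1)}|_2+\delta|Y|_2+|Y|_4^2\big)=O_P\big(n^{-1/20}t+t^2\big)=o_P(t).\]
In particular $|R|_2=O_P(\sqrt p/n)$. Also $L^{(1)}_{a_0}=O_P(n^{-1/2})=o_P(t)$ and $|L^{(2)}_{a_0}|\le BC_1t$. With $H=\varsigma H_{a_0}$, we conclude that
\begin{equation}\label{eq:root}
\varsigma\Delta_{a_0}\ge\ip{H}{N_2(L^{(1)})}-BC_1t-o_P(t).
\end{equation}

\emph{Step 3: a law of large numbers.} Let $s=0$ for $\hat\omega$ and $s=1$ for a posterior draw. We show that
\begin{equation}\label{eq:lln}
\ip{H}{N_2(L^{(1)})}=\PE\ip{H}{N_2(\bar L+s\xi)}+o_P(t).
\end{equation}
Together with Lemma \ref{lem:bias}, \eqref{eq:m} and \eqref{eq:root}, this gives $\varsigma\Delta_{a_0}\ge2t-o_P(t)$ and finishes the proof.

Fix an integer $J$. Let $H^J$ keep the entries of $H$ whose two indices have level at least $D-J$. By Lemma \ref{lem:influence}, $|H-H^J|_1\le C2^{-J}A_0$ and $\|H^J\|\le C_JA_0/p$. The part $H-H^J$ contributes at most $C2^{-J}t$ in absolute mean to either side of \eqref{eq:lln}. Define
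\[\Psi(V)=\frac{p}{A_0}\ip{H^J}{N_2(V)}.\]
This is a quadratic form in $(E,V)$ of operator norm at most $C_J$. Since $J$ is arbitrary, it suffices to show that
\[\Psi(L^{(1)})=\PE\Psi(\bar L+s\xi)+o_P(p/n).\]

The variable $\Psi(\bar L)$ is a quadratic form of bounded operator norm in $E$. The matrix $E$ is the mean of $n$ i.i.d.\ centered vectors of dimension $O(p)$. Their covariance has bounded operator norm, and their Euclidean norms have fourth moment $O(p^2)$. Separating diagonal from off-diagonal terms in the double sum over observations gives
\[\operatorname{Var}\Psi(\bar L)=O(p^2/n^3+p/n^2)=o(p^2/n^2).\]
This settles the case $s=0$.

Let $s=1$, and put $\bar\Psi=\int\Psi\,\mathrm d\Gs$. The difference $\bar\Psi-\Psi(\bar L)$ is not random, so $\bar\Psi=\PE\Psi(\bar L+\xi)+o_P(p/n)$. By Step 2,
\[|\Psi(L^{(1)})-\Psi(\Delta)|\le C_J|R|_2\big(|L^{(1)}|_2+|R|_2+|E|_2\big)=o_P(p/n).\]
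It remains to compare $\Psi(\Delta)$ with $\bar\Psi$. Up to an event of arbitrarily small probability, we may assume that $|E|_2^2+|\bar L|_2^2\le C'p/n$ for a constant $C'$. Fix such an $X$ and $\varepsilon>0$, and let
\[\mathcal F=\{V\in\V:|\Psi(V)-\bar\Psi|>\varepsilon p/n\}.\]
The Gaussian tail bound for the part of $\Psi(\bar L+\xi)$ linear in $\xi$, and the Hanson--Wright inequality for the quadratic part, give $\Gs(\mathcal F)\le4e^{-c''p}$ for some $c''>0$.

On $\B(r_n)$ the posterior law of $\Delta$ is proportional to $e^{\psi}\,\mathrm d\Gs$, where by \eqref{eq:grad} and H\ref{H2}
\[|\psi(\Delta)|\le Cn(r_n+\delta)|\Delta|_2^2+B|\Delta|_1\le o(1)\,\big(p+n|\Delta|_2^2\big).\]
Hence $\int_{\B(r_n)}e^{2|\psi|}\,\mathrm d\Gs\le e^{o(p)}$. Moreover $\Gs(\B(r_n))\to1$, because $r_n\ge n^{-1/3}$. Two applications of the Cauchy--Schwarz inequality give
\[\int_{\B(r_n)}e^\psi\,\mathrm d\Gs\ge e^{-o(p)},\qquad\int_{\mathcal F\cap\B(r_n)}e^\psi\,\mathrm d\Gs\le e^{o(p)}\Gs(\mathcal F)^{1/2}.\]
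So the posterior probability of $\mathcal F\cap\B(r_n)$ is at most $e^{-c''p/2+o(p)}\to0$. This proves \eqref{eq:lln}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower} and Corollary \ref{cor:coverage}}\label{sec:prooflower}

Choose an integer $b\ge\max(9^{10},9^{2/\eta})$. This fixes $\kappa$. Given $B$, choose $m$ and $\zeta$ as in \eqref{eq:m}. This fixes $d$ and $\beta$. Write $A_0(D)$ to show the dependence on the depth. By Lemma \ref{lem:influence},
\begin{equation}\label{eq:growth}
cp_D^{(1-\eta)/2}\le A_0(D)\le\sqrt{p_D},\qquad A_0(D+1)\le CA_0(D),\qquad p_{D+1}\le Cp_D .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
For every $\gamma>0$ there is $t_0\in(0,1)$ such that $\PP(|\Delta|_\infty\le t)\le\gamma$ whenever $p\ge p_D$ and $t=A_0(D)/n$ satisfies $1/(t_0\sqrt n)\le t\le t_0$. This holds for $\hat\omega$ and for all priors satisfying H\ref{H2}. Otherwise, letting $t_0\to0$ would produce a sequence contradicting Proposition \ref{prop:root} with $r_n=t$.

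Given $n$ and $p$, take the largest $D$ with $p_D\le p$ and $A_0(D)\le t_0n$. If $n_0$ is large, then $D\ge2$. Maximality and \eqref{eq:growth} give
\[t\ge c\min\big(t_0,\,p^{(1-\eta)/2}/n\big).\]
Since $\sqrt n\le p^{1/2-\eta}$, we get $\sqrt n\,t\ge c\min(t_0\sqrt n,p^{\eta/2})$. This exceeds $1/t_0$ if $n_0$ is large. Finally $t\ge\epsilon$, if the constant in the definition of $\epsilon$ is small enough.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:coverage}]
(a) Take the largest $D$ with $p_D\le p$. By \eqref{eq:growth}, $t\le\sqrt p/n\to0$ and $\sqrt n\,t\ge cp^{\eta/2}\to\infty$. Theorem \ref{thm:upper} provides $r_n\to0$ with $\PP(|\Delta|_\infty\le r_n)\to1$. By Proposition \ref{prop:root}, $\Pi(\varsigma\Delta_{a_0}>t\mid X)\to1$ in probability. So, with probability tending to one, the credible interval for the entry $a_0$ lies strictly on one side of $\vartheta_{a_0}$.

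(b) Let $a$ be a free position, and put $v_a=\ip{H_a}{\Gamma H_a}$. This number is bounded above and away from zero. Under $\Gs$, the entry $\Delta_a$ has law $\mathbf N(\bar L_a,v_a/n)$. If $n/p\to\infty$, the distance in \eqref{eq:w2bound} is $o_P(n^{-1/2})$. Conditioning on $\B(r_0)$ changes the posterior and $\Gs$ by $o_P(1)$ in total variation. Hence the posterior law of $\sqrt{n/v_a}\,(\Delta_a-\bar L_a)$ converges weakly to $\mathbf N(0,1)$, in probability, and its quantiles converge.

On the other hand, $\bar L_a=-\frac12\ip{H_a}{S-\Sigma}$ is the mean of $n$ i.i.d.\ centered variables. These have bounded fourth moment and variance $\frac12\tr(H_a\Sigma H_a\Sigma)=v_a$. By Lyapunov's theorem, $\sqrt{n/v_a}\,\bar L_a$ is asymptotically standard normal. The coverage therefore tends to the nominal level.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{atay} A. Atay-Kayis and H. Massam. A Monte Carlo method for computing the marginal likelihood in nondecomposable Gaussian graphical models. \emph{Biometrika} 92 (2005).

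\bibitem{atchade} Y. F. Atchad\'e. A scalable quasi-Bayesian framework for Gaussian graphical models. arXiv:1512.07934 (2015).

\bibitem{bg14} S. Banerjee and S. Ghosal. Posterior convergence rates for estimating large precision matrices using graphical models. \emph{Electron. J. Stat.} 8 (2014).

\bibitem{bg15} S. Banerjee and S. Ghosal. Bayesian structure learning in graphical models. \emph{J. Multivariate Anal.} 136 (2015).

\bibitem{behdin} K. Behdin, W. Chen and R. Mazumder. Sparse Gaussian graphical models with discrete optimization: computational and statistical perspectives. arXiv:2307.09366 (2023).

\bibitem{besag} J. Besag. Spatial interaction and the statistical analysis of lattice systems. \emph{J. Roy. Statist. Soc. B} 36 (1974).

\bibitem{bl} S. G. Bobkov and M. Ledoux. From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities. \emph{Geom. Funct. Anal.} 10 (2000).

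\bibitem{dempster} A. P. Dempster. Covariance selection. \emph{Biometrics} 28 (1972).

\bibitem{firth} D. Firth. Bias reduction of maximum likelihood estimates. \emph{Biometrika} 80 (1993).

\bibitem{gross} E. Gross and S. Sullivant. The maximum likelihood threshold of a graph. \emph{Bernoulli} 24 (2018).

\bibitem{guedon} O. Gu\'edon. Kahane--Khinchine type inequalities for negative exponent. \emph{Mathematika} 46 (1999).

\bibitem{jalali} P. Jalali, K. Khare and G. Michailidis. B-CONCORD: a scalable Bayesian high-dimensional precision matrix estimation procedure. arXiv:2005.09017 (2020).

\bibitem{kesten} H. Kesten. Symmetric random walks on groups. \emph{Trans. Amer. Math. Soc.} 92 (1959).

\bibitem{khare} K. Khare, S.-Y. Oh and B. Rajaratnam. A convex pseudolikelihood framework for high dimensional partial correlation estimation with convergence guarantees. \emph{J. Roy. Statist. Soc. B} 77 (2015).

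\bibitem{ls} L. Lov\'asz and M. Simonovits. Random walks in a convex body and an improved volume algorithm. \emph{Random Structures Algorithms} 4 (1993).

\bibitem{mb} N. Meinshausen and P. B\"uhlmann. High-dimensional graphs and variable selection with the lasso. \emph{Ann. Statist.} 34 (2006).

\bibitem{neyman} J. Neyman and E. L. Scott. Consistent estimates based on partially consistent observations. \emph{Econometrica} 16 (1948).

\bibitem{peng} J. Peng, P. Wang, N. Zhou and J. Zhu. Partial correlation estimation by joint sparse regression models. \emph{J. Amer. Statist. Assoc.} 104 (2009).

\bibitem{portnoy} S. Portnoy. Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. \emph{Ann. Statist.} 16 (1988).

\bibitem{ravikumar} P. Ravikumar, M. J. Wainwright, G. Raskutti and B. Yu. High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. \emph{Electron. J. Stat.} 5 (2011).

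\bibitem{rv} M. Rudelson and R. Vershynin. Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron. Commun. Probab.} 18 (2013).

\bibitem{xiang} R. Xiang, K. Khare and M. Ghosh. High dimensional posterior convergence rates for decomposable graphical models. \emph{Electron. J. Stat.} 9 (2015).

\bibitem{zhou} S. Zhou, P. R\"utimann, M. Xu and P. B\"uhlmann. High-dimensional covariance estimation based on Gaussian graphical models. \emph{J. Mach. Learn. Res.} 12 (2011).

\end{thebibliography}

\end{document}
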